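# Variable roles in model-based clustering: identifiability with arbitrary links and positive log-concave or smooth unimodal noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable selection for model-based clustering separates relevant, redundant and independent variables by means of a Gaussian mixture and a Gaussian linear regression. We show that these roles can be identified without either ingredient. Say that a set of variables *explains* the data if the other variables are a measurable function of it plus an independent noise. If two sets explain the data with everywhere positive log-concave noises, then the variables outside their intersection are conditionally log-concave given it. No smoothness, moment or mixture assumption is needed. If instead the marginal noise densities are positive, continuously differentiable and vanish at infinity, then the noise that replaces a block of variables has at least as many modes as that block has conditionally. The roles are therefore identifiable when every block of relevant variables is conditionally non-log-concave or, for smooth unimodal noise, conditionally multimodal. In the log-concave case, a minimum distance criterion is strongly consistent under mild conditions on the density. Identifiability fails if the noise density may vanish or if its variance may depend on the regressors.

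**Key-words:** Variable roles, Model-based clustering, Identifiability, Additive noise, Log-concavity, Modes

## 1 Introduction

Raftery and Dean (2006) proposed to declare a variable irrelevant for clustering when it can be regressed on the clustering variables. Maugis, Celeux and Martin-Magniette (2009) refined this idea into the SRUW model. The relevant variables $S$ follow a Gaussian mixture, the redundant variables $U$ are a Gaussian linear regression on a subset $R$ of $S$, and the remaining variables $W$ are independent Gaussian noise. They proved that this model is identifiable. Their discussion raises the possibility of other links and other noise distributions, and leaves the identifiability of such models to be established.

The question is whether the roles are a property of the data or a product of the Gaussian linear specification. The extensions we know of keep a parametric form (Galimberti et al., 2018; Ho et al., 2025). Nonparametric work on mixtures addresses other points. Walther (2002) uses log-concavity to express the absence of mixing, Chan and Hall (2010) screen variables by marginal multimodality, and Aragam et al. (2020) identify the components of a mixture. None of them separates a relevant variable from a redundant one.

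The following example shows the difficulty. Let
$$y^1\sim \tfrac12\mathcal N(-2,1)+\tfrac12\mathcal N(2,1),\qquad y^2=y^1+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1/4).$$
Both variables are bimodal, and each is log-concave given the other. So neither the marginal nor the conditional shapes show where the clusters originate. If any link and any log-concave noise are allowed, it is not clear what prevents $y^1$ from being a noisy function of $y^2$.

We prove that such an exchange is impossible, in any dimension. For positive log-concave noise, the links are arbitrary Borel functions, and the law of the relevant variables is only required to be conditionally non-log-concave. It may be discrete or heavy-tailed, and it need not be a mixture. A second result covers smooth noise of any shape, including Student noise, and compares numbers of modes.

The closest mathematical results concern additive noise models in causal inference (Hoyer et al., 2009; Peters et al., 2014) and conditionally specified distributions (Arnold et al., 1999). For two scalar variables, with three derivatives and a nondegeneracy condition, Zhang and Hyvärinen (2009) list the laws that admit an additive noise regression in both directions. For vectors, Göbler et al. (2025) derive a third-order differential equation that such laws satisfy, and leave its analysis open. We do not try to solve an equation of this kind. We show that the two links are non-expansive for suitable norms, and we deduce the shape of every solution from this fact.

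Section 2 presents the model and Section 3 a selection criterion. Section 4 contains the identifiability and consistency theorems. Section 5 reduces the search to one comparison per variable in two common cases. Section 6 examines the assumptions, and Section 7 is a discussion. The main proofs are in the appendices.

## 2 The variable selection model

Let $y$ be a random vector of $\mathbb R^Q$, and write $y^A$ for its subvector with indices in $A$. A set $S\subseteq\{1,\dots,Q\}$, possibly empty, **explains** $y$ if
$$y^{S^c}=\varphi(y^S)+\varepsilon,\qquad \varepsilon\text{ independent of }y^S, \tag{1}$$
for some Borel function $\varphi$. We call $\varphi$ the link and $\varepsilon$ the noise. The coordinates of $\varepsilon$ may be dependent.

The other roles are read from the link:

- $U$ is the set of $j\notin S$ for which $\varphi^j(y^S)$ is not almost surely constant.
- $W=S^c\setminus U$ is the set of the remaining variables. They are independent of $y^S$.
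- $R$ is a minimal subset of $S$ such that $\varphi(y^S)$ is almost surely a function of $y^R$.

We write $\mathbf V=(S,R,U,W)$.

A **mode** of a continuous density is a strict local maximum. A noise is **smooth** if each of its subvectors, itself included, has a positive $C^1$ density that tends to zero at infinity. It is **smooth unimodal** if moreover each of these densities has at most one mode.

The model has two versions, (a) and (b). In each, the first assumption says that the noise carries no clusters, and the second says that every relevant variable does.

**(H1)** The set $S$ explains $y$, and the noise

- (a) has an everywhere positive log-concave density, or
- (b) is smooth unimodal.

**(H2)** There is no nonempty $A\subseteq S$ such that the conditional law of $y^A$ given $y^{S\setminus A}$ almost surely has

- (a) a log-concave density, or
- (b) a continuous density with at most one mode.

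Version (a) contains Gaussian, Laplace, logistic and Gumbel noise. Version (b) contains multivariate Student and Cauchy noise.

Assumption (H2) plays the part of the irreducibility condition (8) of Maugis et al. (2009). In version (a) it suffices to check singletons $A=\{j\}$, because sections of a log-concave density are log-concave. For example, take a mixture of two Gaussian components with means $\mu_1,\mu_2$ and common variance matrix $\Sigma$. A univariate mixture of two Gaussians with a common variance is log-concave exactly when its means are at most two standard deviations apart. So (H2a) holds if and only if
$$\big|\big(\Sigma^{-1}(\mu_1-\mu_2)\big)_j\big|>2\sqrt{(\Sigma^{-1})_{jj}}\qquad\text{for all }j\in S.$$

## 3 Model selection criterion

We give a criterion for version (a). Let $\mathcal V$ be the set of quadruplets $(S,R,U,W)$ in which $S,U,W$ partition the variables and $R\subseteq S$. For $\mathbf V\in\mathcal V$, let $\mathcal M(\mathbf V)$ be the set of densities
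$$f_S(y^S)\,e\big(y^{S^c}-\varphi(y^R)\big).$$
Here $f_S$ is any density, $e$ is a positive log-concave density, and $\varphi$ is a Borel function whose coordinates in $W$ are zero.

Given $n$ independent copies of $y$, let $\hat h_n$ be their histogram on a grid of cubes of side $n^{-1/(4Q)}$. Put
$$\hat D_n(\mathbf V)=\inf_{f\in\mathcal M(\mathbf V)}\|\hat h_n-f\|_1,\qquad 
\mathrm{pen}(\mathbf V)=(Q+1)|S|+|R|+|U|.$$
The selected partition is
$$\hat{\mathbf V}\in\operatorname*{argmin}_{\mathbf V\in\mathcal V}\Big\{\hat D_n(\mathbf V)+\frac{\mathrm{pen}(\mathbf V)}{\ln n}\Big\}. \tag{2}$$

## 4 Theoretical properties

### 4.1 Identifiability

The main result compares two sets that explain the same vector. It does not use (H2).

**Theorem 1.** *Let $y$ be any random vector of $\mathbb R^Q$. Assume that $S$ and $S'$ both explain $y$, with Borel links and with noises $\varepsilon$ and $\varepsilon'$.*

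*(i) If $\varepsilon$ and $\varepsilon'$ have everywhere positive log-concave densities, then the conditional law of $y^{(S\cap S')^c}$ given $y^{S\cap S'}$ almost surely has a log-concave density.*

*(ii) If $\varepsilon$ and $\varepsilon'$ are smooth and $A=S\setminus S'$ is nonempty, then the conditional law of $y^A$ given $y^{S\cap S'}$ almost surely has a continuous density with no more modes than the density of $(\varepsilon')^A$.*

The proof is given in Appendix A.

For two blocks, part (i) reads as follows. If the conditional laws of each block given the other form a location family generated by a positive log-concave density, then the joint density is log-concave. Such pairs need not be Gaussian. For instance, for $\theta>0$, the density proportional to
$$e^{x+y}\,(1+e^x+e^y+\theta e^{x+y})^{-2}$$
has logistic location conditionals in both directions.

Part (ii) puts no restriction on the number of modes of either noise. It says that a change of explanation can move modes into the noise but cannot remove them.

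**Theorem 2.** *Assume (H1) and (H2), both in version (a) or both in version (b).*

1. *Every set that explains $y$ with a noise of the same version contains $S$.*
2. *The law of $y$ determines $S$, $U$ and $W$ within that version of the model. It also determines the link (almost surely) and the law of the noise, up to a translation.*
3. *If $y^S$ has a positive density, the law of $y$ also determines $R$.*

*Proof.* Let $S'$ explain $y$ with a noise of the same version, and suppose that $A=S\setminus S'$ is nonempty. Note that $S\cap S'=S\setminus A$.

In version (a), we use Theorem 1(i) and the fact that marginals of log-concave densities are log-concave (Prékopa, 1973). They show that $y^A$ is almost surely log-concave given $y^{S\setminus A}$. In version (b), Theorem 1(ii) shows that its conditional density almost surely has at most one mode. Either conclusion contradicts (H2). This proves the first claim.

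If two representations satisfy (H1) and (H2), each relevant set contains the other, so the two are equal. The conditional law of $y^{S^c}$ given $y^S$ is the law of $\varepsilon$ translated by $\varphi(y^S)$. A probability law is not invariant under any nonzero translation. Hence the link and the noise are determined up to a constant, and so are $U$ and $W$.

Finally, suppose that $y^S$ has a positive density and that $\varphi$ is almost everywhere a function of $y^R$ and also of $y^{R'}$. By Fubini's theorem it is almost everywhere a function of $y^{R\cap R'}$. The minimal set is therefore unique. ∎

### 4.2 Consistency of the criterion

We add a weak regularity assumption.

**(H3)** The vector $y$ has a positive density $h$. For some $a\in(0,1]$ and $C<\infty$, we have $\mathbb E|y|^a<\infty$ and $\|h(\cdot+z)-h\|_1\le C|z|^a$ for all $z$.

The last inequality holds, with $a=1$, for every density of bounded variation. The constants $a$ and $C$ need not be known.

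**Theorem 3.** *Assume (H1a), (H2a) and (H3), and let $\mathbf V_0$ be the true partition. There is $n_0$, depending on $h$, such that for $n\ge n_0$,*
$$P(\hat{\mathbf V}\ne\mathbf V_0)\le\exp\Big(-\frac{n}{8\ln^2 n}\Big).$$
*In particular, almost surely $\hat{\mathbf V}=\mathbf V_0$ for all large $n$.*

The proof is given in Appendix B.

## 5 The variable selection procedure

Criterion (2) compares exponentially many partitions. In two common situations, $Q$ comparisons are enough to find the relevant variables. Let $\mathbf V_j=(\{j\}^c,\{j\}^c,\{j\},\emptyset)$ be the model in which variable $j$ is regressed on all the others. Set
$$\tilde S=\{j:\ \hat D_n(\mathbf V_j)>1/\ln n\}.$$

**Corollary 4.** *Under the assumptions of Theorem 3, suppose that the noise is Gaussian or has independent coordinates. Then almost surely $\tilde S$ equals the true relevant set $S_0$ for all large $n$.*

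*Proof.* Let $j\notin S_0$. In both cases, $y^j$ is a function of the other variables plus an independent noise with a positive log-concave density. So $h\in\mathcal M(\mathbf V_j)$.

Let $j\in S_0$. Theorem 2 gives $h\notin\mathcal M(\mathbf V_j)$, and Lemma 5 of Appendix B shows that $h$ is at a positive distance from this set.

By Lemma 6 of Appendix B and the Borel–Cantelli lemma, almost surely $\|\hat h_n-h\|_1<1/\ln n$ for all large $n$. The result follows. ∎

## 6 Scope of the assumptions

**The noise density cannot be allowed to vanish.** Let $f$ be a smooth decreasing bijection of $\mathbb R$. Choose it so that $f'=-2$ near $-\infty$, $f'=-1/2$ near $+\infty$, and $f'+1$ has exactly three zeros, all simple. Let $(X,Y)$ have density proportional to
$$e^{-x-y}\,\mathbf 1\{y\ge f(x)\}=e^{-x-y}\,\mathbf 1\{x\ge f^{-1}(y)\}.$$
Then $Y-f(X)$ is standard exponential and independent of $X$. Likewise, $X-f^{-1}(Y)$ is standard exponential and independent of $Y$. The marginal densities are proportional to $e^{-x-f(x)}$ and $e^{-y-f^{-1}(y)}$, and each has two modes. So either variable can be called relevant, with a smooth link and a log-concave noise.

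**The noise variance cannot depend on the regressors.** Gelman and Meng (1991) consider the density proportional to
$$\exp\{-\tfrac12(x^2y^2+x^2+y^2-8x-8y)\}.$$
It is symmetric in $x$ and $y$, and $Y$ given $X=x$ is $\mathcal N\big(4/(1+x^2),\,1/(1+x^2)\big)$. Up to a constant, the logarithm of the marginal density is
$$4x-\frac{x^2}{2}+\frac{8}{1+x^2}-\frac12\ln(1+x^2).$$
This is smaller at $x=2$ than at $x=0$ and at $x=3$, so the marginal is not unimodal. The roles are again exchangeable.

**The threshold $n_0$ cannot be uniform.** Let $\Delta>1$, $y^1\sim\frac12\mathcal N(-\Delta,1)+\frac12\mathcal N(\Delta,1)$ and $y^2=\Delta\,\mathrm{sign}(y^1)+\mathcal N(0,1)$. This law satisfies the assumptions of Theorem 3 with $S=\{1\}$.

Replace $\mathrm{sign}(y^1)$ by the mixture label. This changes an observation with probability $\Phi(-\Delta)$, where $\Phi$ is the standard Gaussian distribution function, and it gives a law that is symmetric in the two variables. The original law and its version with the variables swapped are therefore within $2\Phi(-\Delta)$ in total variation. Under one of the two, any procedure selects the wrong set with probability at least $\frac12-n\Phi(-\Delta)$. With unrestricted links, better separated clusters can thus make the roles harder to determine.

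## 7 Discussion

The roles of the SRUW model do not rest on Gaussian components or on linear regression. Under (H1) and (H2), the relevant variables form the unique smallest set that explains the others up to a noise without clusters. They can therefore be defined, and in version (a) estimated, before a component family or a number of clusters is chosen.

The results have three limits. First, (H2) is stronger for Gaussian mixtures than the parametric condition of Maugis et al. (2009). A variable whose conditional law is a log-concave mixture is not covered, and such a law is an admissible noise in our model. Second, consistency is proved only in version (a) and for fixed $Q$. Third, the criterion requires a nonparametric minimum distance fit, and we make no claim about its computing time or its behaviour in small samples.

## A Proof of Theorem 1

### A.1 Reduction to two regressions

If $S\subseteq S'$ or $S'\subseteq S$, then $S\cap S'$ itself explains $y$, and the claims follow from (1). Otherwise, set
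$$X=y^{S\setminus S'}\in\mathbb R^k,\qquad Y=y^{S'\setminus S}\in\mathbb R^l,\qquad Z=y^{(S\cup S')^c},$$
and condition on $y^{S\cap S'}$. For almost every value of this vector, the conditional law satisfies
$$(Y,Z)=F(X)+\bar\varepsilon,\qquad (X,Z)=G(Y)+\bar\delta.$$
Here $F$ and $G$ are Borel, $\bar\varepsilon$ is independent of $X$ and has the law of $\varepsilon$, and $\bar\delta$ is independent of $Y$ and has the law of $\varepsilon'$. The block $Z$ may be empty, and for part (ii) we discard it. From now on $x,y,z$ denote values of $X,Y,Z$.

Let $f$ be the $Y$-component of $F$ and $g$ the $X$-component of $G$. Let $\bar e$ and $\bar d$ be the densities of $\bar\varepsilon$ and $\bar\delta$. Let $e$ be the marginal of $\bar e$ on the $Y$-component, and $d$ the marginal of $\bar d$ on the $X$-component. In both parts of the theorem, these four densities are positive, locally Lipschitz, and tend to zero at infinity. Write $\bar\nu,\bar\psi,\nu,\psi$ for the logarithms of $\bar e,\bar d,e,d$.

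The vectors $X$ and $Y$ have densities
$$p(x)=\mathbb E\,d(x-g(Y)),\qquad q(y)=\mathbb E\,e(y-f(X)).$$
By dominated convergence, these are continuous, positive, and tend to zero at infinity. Put $\xi=\ln p$ and $\eta=\ln q$.

We will use the following fact twice.

**Lemma 1.** *Let $w$ be a probability density. If $w(\cdot-a_n)$ converges in $L^1$, then $a_n$ converges to some $a$, and the limit is $w(\cdot-a)$.*

*Proof.* A sequence of densities that converges in $L^1$ is tight, so $(a_n)$ is bounded. Translation is continuous in $L^1$. Two distinct limit points of $(a_n)$ would therefore make $w$ periodic, which is impossible. ∎

**Lemma 2.** *After modification on null sets, $F$ and $G$ are continuous, and everywhere*
$$\Lambda(x,y,z):=\xi(x)+\bar\nu\big((y,z)-F(x)\big)=\eta(y)+\bar\psi\big((x,z)-G(y)\big), \tag{3}$$
$$\xi(x)+\nu(y-f(x))=\eta(y)+\psi(x-g(y)). \tag{4}$$
*Moreover, $f$, $g$, $\xi$ and $\eta$ are locally Lipschitz.*

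*Proof.* Identity (3) holds almost everywhere, since both sides are the logarithm of the joint density. For each $x$, consider the density
$$H_x(y,z)=q(y)\,\bar d\big((x,z)-G(y)\big)/p(x).$$
It is pointwise continuous in $x$, hence continuous in $L^1$ by Scheffé's lemma. For almost every $x$ it is the translate of $\bar e$ by $F(x)$. By Lemma 1, it is a translate of $\bar e$ for every $x$, and the translation parameter is continuous in $x$. This gives a continuous version of $F$. The same argument applies to $G$. Then (3) holds everywhere by continuity, and integrating the densities in $z$ gives (4).

Let $v^*$ maximize $\nu$, and choose $r$ such that $\nu(v)\le\nu(v^*)-1$ whenever $|v-v^*|\ge r$. For $0<|b|\le r$, put $i=\lceil r/|b|\rceil\le 2r/|b|$. Sum the increments $\nu(v-b)-\nu(v)$ along the points $v^*,v^*-b,\dots,v^*-ib$. One of them is at most $-1/i$. Summing along $v^*+ib,\dots,v^*$ shows that another is at least $1/i$. Hence, over the ball $|v-v^*|\le2r$, the function $v\mapsto\nu(v-b)-\nu(v)$ has oscillation at least $|b|/r$.

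Now take $b=f(x')-f(x)$ and $y=f(x)+v$. By (4),
$$\nu(v-b)-\nu(v)=\psi(x'-g(y))-\psi(x-g(y))+\xi(x)-\xi(x').$$
For $x,x'$ in a compact set and $|v-v^*|\le 2r$, the right side has oscillation in $v$ at most $C|x'-x|$. So $|b|\le Cr|x'-x|$ whenever $|b|\le r$. Since $f$ is continuous, it is locally Lipschitz. Then so is $\xi$, by (4) with $y$ fixed. The argument for $g$ and $\eta$ is symmetric. ∎

### A.2 The links are non-expansive

The next lemma is the key step. Its norms measure the oscillation of the score of each noise. They are truncated infinitesimal versions of the projective metric used by Birkhoff (1957) for positive kernels.

**Lemma 3.** *Let $\mathcal X\subset\mathbb R^k$ and $\mathcal Y\subset\mathbb R^l$ be closed Euclidean balls. There are norms $N$ on $\mathbb R^k$ and $N'$ on $\mathbb R^l$ such that*
$$N'(f(x)-f(x'))\le N(x-x')\ \text{ on }\mathcal X,\qquad N(g(y)-g(y'))\le N'(y-y')\ \text{ on }\mathcal Y.$$

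*Proof.* For $t>0$, let $O_t=\{d>t\}$ and $O'_t=\{e>t\}$. These sets are open and bounded, and nonempty for small $t$.

*Step 1: choice of $t$.* We claim that, for $t$ small enough,
$$x\in\mathcal X,\ v\in O'_t\quad\Longrightarrow\quad x-g(f(x)+v)\in O_t. \tag{5}$$
By (4),
$$d\big(x-g(f(x)+v)\big)=e(v)\,\frac{p(x)}{q(f(x)+v)}.$$
On $\mathcal X$, the function $p$ is bounded below and $f$ is bounded. Since $q$ tends to zero at infinity, there is $r$ such that the fraction is at least $1$ for all $x\in\mathcal X$ and $|v|>r$. This gives (5) for $|v|>r$, whatever $t$ is. For $|v|\le r$, the left side is bounded below by a positive constant, and we take $t$ smaller than this constant.

Decreasing $t$ if necessary, we also have the symmetric property: $y-f(g(y)+u)\in O'_t$ for all $y\in\mathcal Y$ and $u\in O_t$.

*Step 2: the norms.* For $a\in\mathbb R^k$, let $I(a)$ be the smallest closed interval that contains $\nabla\psi(u)\cdot a$ for all points $u\in O_t$ where $\psi$ is differentiable. Let $N(a)$ be its length. Then $N$ is a finite seminorm, because it is the supremum of the bounded symmetric family of linear forms $(\nabla\psi(u)-\nabla\psi(u'))\cdot a$.

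If $s>0$ and the segment $[u,u+sa]$ lies in $O_t$, then
$$\frac{\psi(u+sa)-\psi(u)}{s}\in I(a). \tag{6}$$
Indeed, this holds for almost every such $u$ by the theorems of Rademacher and Fubini, and then for all of them by continuity.

Suppose that $N(a)=0$ with $a\neq0$. By (6), $\psi$ is affine on every maximal open segment of $O_t$ parallel to $a$. It equals $\ln t$ at both ends of such a segment and exceeds $\ln t$ inside, a contradiction. So $N$ is a norm. Define $N'$ in the same way from $\nu$ and $O'_t$.

*Step 3: the inequality.* Let $x\in\mathcal X$ be a point where $\xi$ and $f$ are differentiable, and let $v\in O'_t$ be a point where $\nu$ is differentiable. Put $y=f(x)+v$ and $u=x-g(y)$. By (5), $u$ belongs to the open set $O_t$. By (4),
$$\psi(u+sa)-\psi(u)=\xi(x+sa)-\xi(x)+\nu\big(y-f(x+sa)\big)-\nu(v).$$
Divide by $s$, let $s\downarrow0$ and use (6). This gives
$$\nabla\xi(x)\cdot a-\nabla\nu(v)\cdot Df(x)a\in I(a).$$
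The first term does not depend on $v$. Taking the oscillation over $v$, we obtain $N'(Df(x)a)\le N(a)$.

This holds for almost every $x\in\mathcal X$. Integrating along almost every segment of $\mathcal X$ and using continuity gives the first inequality of the lemma. The second is symmetric. ∎

### A.3 A maximum principle

The iterates of a non-expansive map need not converge. We damp them towards a fixed point, a classical device for such maps (Halpern, 1967), and check that the total cost of the damping vanishes.

**Lemma 4.** *Let $B$ be the closed ball of centre $x_0$ and radius $\rho$ for a norm $N$. Let $T:B\to\mathbb R^k$ satisfy $N(T(x)-x_0)\le N(x-x_0)$. Let $m:B\to\mathbb R$ be continuous, and suppose that*
$$m(x')\ge m(x)+\chi\big(x'-T(x)\big)\qquad\text{for all }x,x'\in B,$$
*where $\chi(0)=0$ and $\chi(a)=o(|a|)$ as $a\to0$. Then $m\le m(x_0)$ on $B$.*

*Proof.* Fix $\kappa>0$. Choose $s\in(0,1)$ such that $\chi(a)\ge-\kappa N(a)$ whenever $N(a)\le(1-s)\rho$. Starting from $x_1\in B$, define
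$$x_{i+1}=x_0+s\big(T(x_i)-x_0\big).$$
Then $N(x_i-x_0)\le s^{i-1}\rho$ and $N(x_{i+1}-T(x_i))\le(1-s)s^{i-1}\rho$. Hence
$$m(x_{i+1})\ge m(x_i)-\kappa(1-s)s^{i-1}\rho.$$
Since $x_i\to x_0$, summing over $i$ gives $m(x_0)\ge m(x_1)-\kappa\rho$. Let $\kappa\to0$. ∎

### A.4 Proof of part (i)

Here $\bar\nu$ and $\bar\psi$ are concave. We show that $\Lambda$ is concave.

Fix $r>0$. Let $\mathcal X$ be the ball $|x|\le r+1$. Let $\mathcal Y$ be a ball that contains $y+f(x)-f(x')$ for all $|y|\le r$ and $x,x'\in\mathcal X$. Take the norms of Lemma 3, and choose $\rho>0$ such that $N(a)\le\rho$ implies $|a|\le1$.

Let $w_0=(x_0,y_0,z_0)$ satisfy $|x_0|<r$ and $|y_0|<r$. Put
$$\bar u=(x_0,z_0)-G(y_0),\qquad \bar v=(y_0,z_0)-F(x_0).$$
Assume that $\bar\psi$ is differentiable at $\bar u$ and $\bar\nu$ at $\bar v$. By Fubini's theorem, this holds for almost every $w_0$.

By (3), the $z$-components of $\nabla\bar\psi(\bar u)$ and $\nabla\bar\nu(\bar v)$ are equal. So there is a linear form $\ell(x,y,z)$ whose gradient in $(x,z)$ is $\nabla\bar\psi(\bar u)$ and whose gradient in $(y,z)$ is $\nabla\bar\nu(\bar v)$. Set $\tilde\Lambda=\Lambda-\ell$. By (3) and concavity:

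- for fixed $x$, the function $\tilde\Lambda$ is maximal at $(y,z)=F(x)+\bar v$;
- for fixed $y$, the function $\tilde\Lambda$ is maximal at $(x,z)=G(y)+\bar u$.

Define
$$m(x)=\max_{y,z}\tilde\Lambda(x,y,z)=\tilde\Lambda(x,F(x)+\bar v).$$
This function is continuous, and $m(x_0)=\tilde\Lambda(w_0)$.

Let $y(x)=y_0+f(x)-f(x_0)$ be the $Y$-component of $F(x)+\bar v$, and write $(T(x),z(x))=G(y(x))+\bar u$. Then $T(x)-x_0=g(y(x))-g(y_0)$. On the $N$-ball $B$ of centre $x_0$ and radius $\rho$, Lemma 3 gives
$$N(T(x)-x_0)\le N'(f(x)-f(x_0))\le N(x-x_0).$$

Put $\chi(a)=\bar\psi(\bar u+(a,0))-\bar\psi(\bar u)-\ell(a,0,0)$, which is $o(|a|)$. For $x,x'\in B$,
$$\begin{aligned}
m(x')&\ge\tilde\Lambda\big(x',y(x),z(x)\big)\\
&=\tilde\Lambda\big(T(x),y(x),z(x)\big)+\chi(x'-T(x))\\
&\ge m(x)+\chi(x'-T(x)).
\end{aligned}$$
The equality comes from the second expression in (3). The last inequality holds because $(T(x),z(x))$ maximizes $\tilde\Lambda$ at $y=y(x)$, while $m(x)$ is a value of $\tilde\Lambda$ at the same $y$.

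By Lemma 4, $\tilde\Lambda(x,y,z)\le\tilde\Lambda(w_0)$ for all $x\in B$ and all $y,z$. Therefore
$$\Lambda(w_0+w)+\Lambda(w_0-w)\le2\Lambda(w_0)$$
for every $w$ whose $X$-component has $N$-norm at most $\rho$.

The radius $\rho$ does not depend on $w_0$. By continuity, the inequality extends to every $w_0$ with $|x_0|,|y_0|<r$. Since $r$ is arbitrary, $\Lambda$ is continuous and locally midpoint concave. It is therefore concave. ∎

### A.5 Proof of part (ii)

Here $\psi$ is $C^1$. Let $v^*$ maximize $\nu$, and define
$$\Gamma(x)=x-g(f(x)+v^*).$$
Apply (4) at $(x,y)$ and at $(x',y)$, with $y=f(x)+v^*$. Since $\nu(y-f(x'))\le\nu(v^*)$, we obtain
$$\xi(x')-\xi(x)\ge\psi\big(\Gamma(x)+x'-x\big)-\psi\big(\Gamma(x)\big)\qquad\text{for all }x,x'. \tag{7}$$
So $\Gamma$ maps every mode of $p$ to a mode of $d$. It remains to show that $\Gamma$ is injective on the modes of $p$.

Suppose that $x_1\ne x_2$ are modes of $p$ with $\Gamma(x_1)=\Gamma(x_2)=u$. The map
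$$T(x)=g(f(x)+v^*)+u$$
fixes both points. Choose a ball $\mathcal X$ that contains them in its interior, and a ball $\mathcal Y$ that contains $f(\mathcal X)+v^*$. By Lemma 3, $T$ is non-expansive on $\mathcal X$ for some norm $N$.

Choose $\rho\in(0,N(x_1-x_2))$ so small that the $N$-ball of centre $x_1$ and radius $3\rho$ has three properties:

- it lies in $\mathcal X$;
- $\xi(x)<\xi(x_1)$ at all of its points $x\ne x_1$;
- $\psi(\Gamma(x))\le\psi(u)$ at all of its points.

The set
$$\{x:\ N(x-x_1)\le\rho,\ \ N(x-x_2)\le N(x_1-x_2)-\rho\}$$
is compact and convex. It meets the segment $[x_1,x_2]$ and does not contain $x_1$. The map $T$ sends it into itself. By Brouwer's theorem, it contains a fixed point $x_0\neq x_1$ of $T$.

Let $B$ be the $N$-ball of centre $x_0$ and radius $2\rho$. It contains $x_1$ and lies in the ball of radius $3\rho$ above. Since $\Gamma(x)+x'-x=u+x'-T(x)$, inequality (7) gives, for $x,x'\in B$,
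$$\xi(x')\ge\xi(x)+\psi\big(u+x'-T(x)\big)-\psi(u).$$
As $\nabla\psi(u)=0$, Lemma 4 applies with $m=\xi$ and $\chi(a)=\psi(u+a)-\psi(u)$. It gives $\xi(x_1)\le\xi(x_0)$, which contradicts the choice of $\rho$. ∎

## B Proof of the criterion consistency theorem

**Lemma 5.** *If a positive density $h$ is an $L^1$ limit of elements of $\mathcal M(\mathbf V)$, then $h\in\mathcal M(\mathbf V)$.*

*Proof.* The claim is trivial if $S^c$ is empty. Otherwise, write $t$ for the coordinates in $S$, and let $f_n(t)\,e_n(\cdot-\varphi_n(t^R))$ converge to $h$ in $L^1$. Along a subsequence, the sections at almost every $t$ converge in $L^1$. For these $t$,
$$e_n\big(\cdot-\varphi_n(t^R)\big)\longrightarrow h(\cdot\mid t)\quad\text{in }L^1.$$

Fix one such point $t_0$ and put $e=h(\cdot\mid t_0)$. This density is positive, and it has a log-concave version because it is an $L^1$ limit of log-concave densities. With $a_n(t)=\varphi_n(t^R)-\varphi_n(t_0^R)$, we get $e(\cdot-a_n(t))\to h(\cdot\mid t)$ in $L^1$.

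By Lemma 1, $a_n(t)$ converges to some $\varphi(t)$, and $h(\cdot\mid t)=e(\cdot-\varphi(t))$. The limit $\varphi$ is a Borel function of $t^R$, and its coordinates in $W$ are zero. ∎

**Lemma 6.** *Under (H3), for $n$ large enough,*
$$P\big(\|\hat h_n-h\|_1\ge1/\ln n\big)\le\exp\{-n/(8\ln^2n)\}.$$

*Proof.* Let $b=n^{-1/(4Q)}$, and let $\bar h=\mathbb E\hat h_n$, which is the average of $h$ on each cube. By (H3),
$$\|\bar h-h\|_1\le b^{-Q}\int_{|z|_\infty\le b}\|h(\cdot+z)-h\|_1\,dz=O(b^a).$$
The number of cubes that meet $\{|y|_\infty\le1/b\}$ is $O(b^{-2Q})=O(n^{1/2})$. The Cauchy–Schwarz inequality on these cubes and Markov's inequality outside them give
$$\mathbb E\|\hat h_n-\bar h\|_1\le O(n^{-1/4})+2P(|y|_\infty>1/b)=O(n^{-1/4}+b^a).$$
So $\mathbb E\|\hat h_n-h\|_1\le1/(2\ln n)$ for large $n$.

Changing one observation changes $\|\hat h_n-h\|_1$ by at most $2/n$. By the bounded differences inequality (McDiarmid, 1989), this quantity exceeds its mean by $s$ with probability at most $e^{-ns^2/2}$. Take $s=1/(2\ln n)$. ∎

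*Proof of Theorem 3.* Let $D(\mathbf V)$ be the $L^1$ distance from $h$ to $\mathcal M(\mathbf V)$. Then $D(\mathbf V_0)=0$, and $|\hat D_n(\mathbf V)-D(\mathbf V)|\le\|\hat h_n-h\|_1$ for all $\mathbf V$.

Suppose that $\mathbf V\ne\mathbf V_0$ and $D(\mathbf V)=0$. By Lemma 5, $h\in\mathcal M(\mathbf V)$. By Theorem 2, $S\supseteq S_0$. If $S=S_0$, the same theorem shows that the links agree up to a constant, so $R\supseteq R_0$ and $U\supseteq U_0$, with at least one strict inclusion. Since $|R_0|+|U_0|\le Q$, in both cases
$$\mathrm{pen}(\mathbf V)\ge\mathrm{pen}(\mathbf V_0)+1.$$

The set $\mathcal V$ is finite, so there is $\gamma>0$ with $D(\mathbf V)\ge\gamma$ whenever $D(\mathbf V)>0$. Take $n$ so large that $(\mathrm{pen}(\mathbf V_0)+2)/\ln n<\gamma$, and work on the event $\|\hat h_n-h\|_1<1/\ln n$.

The criterion at $\mathbf V_0$ is then smaller than $(\mathrm{pen}(\mathbf V_0)+1)/\ln n$. At any other $\mathbf V$ it is at least this large, because of the penalty if $D(\mathbf V)=0$ and because of the distance otherwise. Hence $\hat{\mathbf V}=\mathbf V_0$ on this event. Lemma 6 gives the probability bound, and the Borel–Cantelli lemma gives the almost sure statement. ∎
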